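# The Price of Order Reduction in Controlling Singularly Perturbed Multi-population SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SIS model of Akhil, Altman and Sundaresan, in which a campaigner controls the contacts between one mobile community and $K$ fast, mutually isolated communities, each subcritical on its own. For one particular cost, they replaced this problem by a one-dimensional reduced problem. We ask how far the reduction extends. Our cost is an effort $\int u^p\,dt$, $p\ge1$, less a running reward for infection in any community and a terminal reward for infection in the mobile community. Both rewards are Lipschitz and nondecreasing. The *price of order reduction* is the worst-case factor by which effort must be discounted before the reduced problem matches the best policy, in the limit of large population and separated timescales.

For linear effort the price is exactly $K$. For $p>1$ its supremum over $K$ is Hardy's constant $(p/(p-1))^p$, which is $4$ for quadratic effort. For concave running rewards and $K\ge2$ we find the price for every $p$. It equals $1$ if and only if $p\ge2$. It equals $2$ for linear effort, even when the reward is the total number of infected nodes. In our lower-bound examples, every nearly optimal policy has expected total variation of order at least $1/\varepsilon$, where $\varepsilon$ is the timescale ratio.

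## I. Introduction

Epidemic models are widely used to plan the spread of content through a network. A network of many communities leads to a control problem of high dimension. When some communities react much faster than others, the usual remedy is *order reduction*: each fast variable is replaced by its equilibrium under the current control. Akhil, Altman and Sundaresan [1] applied this to a susceptible-infected-susceptible (SIS) model with the following features.

- There are $K$ isolated communities, which communicate only through one mobile community.
- The isolated communities evolve on a timescale $\varepsilon$, and the mobile community on a timescale $1$.
- A single control $u(t)\in[0,1]$ scales all contacts of the mobile community.

The cost optimized in [1] is $\int u\,dt$ minus the final infection level of the mobile community. A threshold policy is optimal for the reduced problem. For $n$ nodes and $\varepsilon$ of order $1/\log n$, the authors compare it with policies having a bounded number of discontinuities. Their model admits general monotone costs, and they suggest that the analysis should extend to other costs. This raises two questions.

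- Is the reduced problem still asymptotically exact when infection in the isolated communities is also rewarded?
- If it is not, how much can be lost by using it?

We show that the first answer is no, in general, as soon as $K\ge2$. We measure the loss by the factor by which effort must be made cheaper for the reduced problem to attain the true optimal cost. The table gives the worst case of this factor under the assumptions of Section II.

| Running reward | Effort $\int u^p\,dt$ | Price of order reduction |
|---|---|---|
| nondecreasing | $p=1$ | $K$ |
| nondecreasing | $p>1$ | supremum over $K$ is $(p/(p-1))^p$ |
| also concave, $K\ge2$ | $p=1$ | $2$ |
| also concave, $K\ge2$ | $1<p<2$ | the constant $c_p\in(1,2]$ in (8) |
| also concave | $p\ge2$ | $1$ |

The argument has four steps.

1. We show that the reduced problem describes exactly the policies whose total variation is large but $o(1/\varepsilon)$.
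2. We assign to each isolated community an *effective control*, the constant control that would hold it at its current level.
3. We drive the reduced system with the largest effective control and bound its effort by a maximal inequality. For concave rewards we use a cheaper construction.
4. We build networks and pulse trains that approach these bounds.

The main technical point is to obtain a bound independent of $K$. Each effective control behaves like a conditional expectation of $u$, but the conditioning $\sigma$-fields need not be nested. Doob's inequality has no uniform constant for such families [9]. We recover Doob's constant from the dynamics, using a potential that follows one community at a time.

The reason for the loss is simple. Suppose the period of a pulse train lies between the response times of two communities. The quicker community sees an on–off control, while the slower one sees a steady control. The same effort thus serves both, each in the form that suits it. In the reduced system all communities see the same control, and this saving disappears.

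*Related works:* Order reduction in control is surveyed by Kokotović [2]. Gaitsgory [3] and Artstein and Gaitsgory [4] described the true limit problem through an optimization on the fast timescale, whose value can be better than the reduced value. Artstein and Leizarowitz [5] proved that reduction, suitably relaxed, is valid for one fast variable. Our case $K=1$ is a quantitative instance of their result. Leizarowitz [6] showed that reduction can fail for a vector fast variable. These works describe the limit and decide whether a gap can occur. To our knowledge, neither the failure in the model of [1] nor its worst-case size was known.

Our maximal inequality is modeled on those of Hardy–Littlewood [7] and Doob [8], and its passage from weak type to $L^p$ is the classical one. Our nested pulse trains imitate the extremal martingale of Dubins and Gilat [10]. As in [1], we couple the finite and fluid systems through a common control path, following Gast, Gaujal and Le Boudec [11].

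*Organization:* Section II gives the model and Section III the results. Section IV proves the upper bounds. Sections V and VI give the examples for general and for concave rewards. Section VII concludes. Two appendices contain auxiliary facts and the approximation estimates.

## II. Model

Community $0$ is mobile and communities $1,\dots,K$ are isolated. Community $k$ has $M_k=\lfloor nm_k\rfloor$ nodes, where $m_k>0$ and $\sum_k m_k=1$. Let $nX_k(t)$ be its number of infected nodes, with $nX_k(0)=\lfloor nx_k(0)\rfloor$. For $k\ge1$, this number increases and decreases by one at the respective rates

$$\varepsilon^{-1}(M_k-nX_k)(\gamma_kX_k+\nu_kX_0u)\quad\text{and}\quad\varepsilon^{-1}\mu_knX_k.$$

For $k=0$ the rates are

$$(M_0-nX_0)\Big(\gamma_0X_0+\sum_{k=1}^K\nu_kX_k\Big)u\quad\text{and}\quad\mu_0nX_0.$$

This is the $(\varepsilon,n)$-system of [1]. A *control* is a measurable map $u:[0,T]\to[0,1]$. A policy is *admissible* if it produces a non-anticipative control process, so feedback is allowed.

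The fluid limit, or $(\varepsilon,\infty)$-system, has state $x=(x_0,\dots,x_K)\in\prod_k[0,m_k]$ and dynamics

$$\varepsilon\dot x_k=g_k(x_0,x_k,u):=-\mu_kx_k+(m_k-x_k)(\gamma_kx_k+\nu_kx_0u),\quad k\ge1,\tag{1}$$

$$\dot x_0=-\mu_0x_0+(m_0-x_0)\Big(\gamma_0x_0+\sum_{k=1}^K\nu_kx_k\Big)u.\tag{2}$$

An *instance* consists of these parameters, a horizon $T$, an initial state, a running reward $\rho(x)$ and a terminal reward $\psi(x_0)$. We assume the following throughout.

- **(A1)** The functions $\rho$ and $\psi$ are Lipschitz and nondecreasing in each coordinate.
- **(A2)** All $\gamma_k$ and $\nu_k$ are positive, and $b_k:=\mu_k-m_k\gamma_k>0$ for $0\le k\le K$.
- **(A3)** We have $x_0(0)>0$, and $x_k(0)<m_k$ for $k\ge1$.

Assumption (A2) gives

$$\partial g_k/\partial x_k\le-b_k,\qquad0\le\partial g_k/\partial x_0\le\nu_k.\tag{3}$$

Let $\chi_k(x_0u)$ be the unique zero of $g_k(x_0,\cdot,u)$ in $[0,m_k)$. Proposition 1 in Appendix A lists the properties of $\chi_k$. Under a control $v$, the reduced system, or $(0,\infty)$-system, has $\bar x_k=\chi_k(\bar x_0v)$ for $k\ge1$, $\bar x_0(0)=x_0(0)$, and $\dot{\bar x}_0=F(\bar x_0,v)$, where

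$$F(z,v):=-\mu_0z+(m_0-z)\Big(\gamma_0z+\sum_{k=1}^K\nu_k\chi_k(zv)\Big)v.\tag{4}$$

Fix $p\ge1$. The effort and the reward of a control in the fluid system are

$$\mathcal E(u)=\int_0^Tu^p\,dt,\qquad\mathcal R^\varepsilon(u)=\int_0^T\rho(x(t))\,dt+\psi(x_0(T)).\tag{5}$$

For a weight $\lambda>0$, the cost is $V_\lambda^{(\varepsilon,\infty)}(u)=\lambda\mathcal E(u)-\mathcal R^\varepsilon(u)$. Replacing $x$ by $\bar x$ defines $\mathcal R^0$ and $V_\lambda^{(0,\infty)}$. Replacing $x$ by $X$ and taking expectations defines $V^{(\varepsilon,n)}_\lambda(\pi)$ for a policy $\pi$. The cost optimized in [1] has $p=\lambda=1$, $\rho=0$ and $\psi(x_0)=x_0$.

Let $V_\star^{(0,\infty)}(\lambda)$ be the infimum of the reduced cost over all controls. Let $V_\star^{(\varepsilon,n)}(\lambda)$ be the infimum of the finite-population cost over all admissible policies. Let $V_{\star,B}^{(\varepsilon,n)}(\lambda)$ be the infimum over those with $\mathbb E^\pi[\mathrm{TV}(u)]\le B$, where $\mathrm{TV}$ denotes total variation.

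For an on–off control, $\mathrm{TV}(u)$ is the number of switches, which is the quantity bounded in [1]. We use total variation because a control without discontinuities can still oscillate arbitrarily fast.

## III. Statements of the Main Results

Call $\kappa\ge1$ *sufficient* for a class of instances if, for every instance in the class and every $\lambda>0$,

$$V_\star^{(0,\infty)}(\lambda/\kappa)\le\liminf_{\varepsilon\to0,\ n\to\infty}V_\star^{(\varepsilon,n)}(\lambda).\tag{6}$$

The *price of order reduction* is the infimum of the sufficient $\kappa$. We denote it by $\kappa(K,p)$ for the class of all instances with $K$ isolated communities, and by $\kappa_{\rm cav}(K,p)$ for the subclass with concave $\rho$.

Two constants describe the answer. For the first, take weights $d_1,\dots,d_K>0$ with sum $1$ and levels $1=\ell_1>\ell_2\ge\dots\ge\ell_K\ge0$. Put $q_k=\sum_{j\le k}d_j$ and $\theta_k=q_k^{-1}\sum_{j\le k}d_j\ell_j$, and define

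$$H_{K,p}:=\sup_{d,\ell}\ \frac{\sum_kd_k\theta_k^p}{\sum_kd_k\ell_k^p}.\tag{7}$$

For the second, take $0\le\alpha<\beta<1$. Let $Y\in\{\alpha,1\}$ and $Z\in\{\beta,1\}$ be random variables with $\mathbb EY=\beta$ and $\mathbb EZ^2=\mathbb EY^2$. Explicitly, $P(Y=1)=\frac{\beta-\alpha}{1-\alpha}$ and $P(Z=1)=\frac{\beta-\alpha}{1+\beta}$. Define

$$c_p:=\sup_{0\le\alpha<\beta<1}\frac{\mathbb EZ^p}{\mathbb EY^p}.\tag{8}$$

Below, $C$ denotes a constant that depends only on the instance, $p$ and $\lambda$. It does not depend on $\varepsilon\in(0,1]$, on $n$, or on the control. No relation between $\varepsilon$ and $n$ is assumed.

We first identify the policies that the reduced problem describes.

**Theorem 1.** *For every admissible policy $\pi$ and every control $u$,*

$$\big|V_\lambda^{(\varepsilon,n)}(\pi)-\mathbb E^\pi V_\lambda^{(\varepsilon,\infty)}(u^\pi)\big|\le Cn^{-1/2},\tag{9}$$

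$$\big|V_\lambda^{(\varepsilon,\infty)}(u)-V_\lambda^{(0,\infty)}(u)\big|\le C\varepsilon\,(1+\mathrm{TV}(u)),\tag{10}$$

*where $u^\pi$ is the control path produced by $\pi$. Consequently $V_{\star,B}^{(\varepsilon,n)}(\lambda)\to V_\star^{(0,\infty)}(\lambda)$ when $n\to\infty$, $B\to\infty$ and $\varepsilon B\to0$.*

*Proof:* See Appendix B. ∎

The next result limits what arbitrary policies can gain over these.

**Theorem 2.** *Consider either of the following cases.*

*(a) $\kappa=\min\{K,(p/(p-1))^p\}$, read as $K$ when $p=1$, and $\epsilon_0=\varepsilon$.*

*(b) $\rho$ is concave, $\kappa=c_p$, and $\epsilon_0=\sqrt\varepsilon$.*

*Then for every control $u$ there is a control $v$ with*

$$\mathcal R^0(v)\ge\mathcal R^\varepsilon(u)-C\epsilon_0,\qquad\mathcal E(v)\le\kappa\,\mathcal E(u)+C\epsilon_0.\tag{11}$$

*Consequently*

$$V_\star^{(0,\infty)}(\lambda/\kappa)\le V_\star^{(\varepsilon,n)}(\lambda)+C(\epsilon_0+n^{-1/2}).\tag{12}$$

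*Proof:* Section IV proves (11). It gives $V_\star^{(0,\infty)}(\lambda/\kappa)\le V_\lambda^{(\varepsilon,\infty)}(u)+C\epsilon_0$ for every path $u$. Taking expectations and using (9) gives (12). ∎

We now state the lower bounds.

**Theorem 3.** *Let $K\ge2$ and $\kappa\ge1$. In each case below there are an instance with $K$ isolated communities, a weight $\lambda>0$, and open-loop step controls $u^\varepsilon$ with $O(1/\varepsilon)$ jumps, such that*

$$\limsup_{\varepsilon\to0,\ n\to\infty}V_\lambda^{(\varepsilon,n)}(u^\varepsilon)<V_\star^{(0,\infty)}(\lambda/\kappa).\tag{13}$$

*(a) $p\ge1$ and $\kappa<H_{K,p}$.*

*(b) $1\le p<2$ and $\kappa<c_p$. Here $\rho$ is concave.*

*(c) $p=1$ and $\kappa<2$. Here $\rho(x)=x_0+\dots+x_K$ and $\psi=0$.*

*In (a) and (c), the zero control is optimal for the reduced problem with weight $\lambda/\kappa$.*

*Proof:* See Section V for (a), and Section VI for (b) and (c). ∎

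Thus the reduced problem can advise against any campaign, although a pulsed campaign would still pay if effort were $\kappa$ times as expensive.

**Theorem 4.** *The following hold.*

*(a) $\kappa(K,1)=K$ for every $K\ge1$.*

*(b) For every $p\ge1$, $\kappa(K,p)=1$ if and only if $K=1$. For $p>1$,*

$$\sup_K\kappa(K,p)=\lim_{K\to\infty}\kappa(K,p)=\Big(\frac p{p-1}\Big)^p.$$

*(c) For $K\ge2$ and $p\ge1$, $\kappa_{\rm cav}(K,p)=c_p$. This equals $2$ for $p=1$, and equals $1$ if and only if $p\ge2$.*

*Proof:* Theorem 2(a) gives $\kappa(1,p)=1$. For $K\ge2$, Theorems 2(a) and 3(a) give

$$H_{K,p}\le\kappa(K,p)\le\min\{K,(p/(p-1))^p\}.$$

Theorem 2(b) gives $\kappa_{\rm cav}(K,p)\le c_p$, and Theorem 3(b) gives the reverse inequality for $p<2$. All claims now follow from the values of the constants in Proposition 2 of Appendix A. ∎

Finally, no slowly varying policy can close the gap.

**Theorem 5.** *For each instance and weight in Theorem 3 there is a $c>0$ with the following property. For all small $\varepsilon$ and large $n$, every admissible policy with $V_\lambda^{(\varepsilon,n)}(\pi)\le V_\star^{(\varepsilon,n)}(\lambda)+c$ has $\mathbb E^\pi[\mathrm{TV}(u)]\ge c/\varepsilon$.*

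*Proof:* Let $3c_0>0$ be the gap in (13). We have $V_\star^{(0,\infty)}(\lambda/\kappa)\le V_\star^{(0,\infty)}(\lambda)$. Hence, for small $\varepsilon$ and large $n$, a policy within $c_0$ of the optimum costs at most $V_\star^{(0,\infty)}(\lambda)-c_0$. By (9) and (10),

$$c_0\le C\big(n^{-1/2}+\varepsilon+\varepsilon\,\mathbb E^\pi[\mathrm{TV}(u)]\big).$$

Take $c=\min\{c_0,c_0/(2C)\}$. ∎

In the regime of [1], where $\varepsilon$ has order $1/\log n$, a nearly optimal on–off policy for these instances therefore needs $\Omega(\log n)$ switches on average.

## IV. Cost Comparison of the $(\varepsilon,\infty)$ and $(0,\infty)$ Systems

### A. Preliminaries

Fix a control $u$ and its fluid trajectory $x$. By (2), $|\dot x_0|\le C$ and $x_0\ge\underline x:=x_0(0)e^{-\mu_0T}>0$. By (1) and (A3), $x_k\le\max\{x_k(0),\chi_k(m_0)\}<m_k$ for $k\ge1$. Define the *effective control* $U_k(t)$ of community $k$ by

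$$x_k(t)=\chi_k\big(x_0(t)U_k(t)\big).\tag{14}$$

Then $0\le U_k\le\bar U$ for a constant $\bar U\ge1$ independent of $u$ and $\varepsilon$.

Since $g_k(x_0,x_k,U_k)=0$ and $g_k$ is affine in its last argument, (1) reads $\varepsilon\dot x_k=\nu_kx_0(m_k-x_k)(u-U_k)$. Differentiating (14) therefore gives

$$\varepsilon\dot U_k=a_k(x_0U_k)(u-U_k)-\varepsilon U_k\frac{\dot x_0}{x_0},\qquad a_k(z):=\frac{\nu_k(m_k-\chi_k(z))}{\chi_k'(z)}.\tag{15}$$

The function $a_k$ is smooth and positive, and the last term in the equation for $U_k$ is $O(\varepsilon)$.

**Lemma 1.** *Let $\phi(z,w)$ and $\partial_z\phi$ be continuous on $[\underline x,m_0]\times[0,\bar U]$, and put $\|\phi\|=\sup|\phi|+\sup|\partial_z\phi|$. For every interval $I\subset[0,T]$,*

$$\Big|\int_I\phi(x_0,U_k)(u-U_k)\,dt\Big|\le C\varepsilon\|\phi\|.$$

*Proof:* The function $\Psi(z,w)=\int_0^w\phi(z,\xi)/a_k(z\xi)\,d\xi$ is $C^1$. It and its first derivatives are bounded by $C\|\phi\|$. By (15),

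$$\varepsilon\frac d{dt}\Psi(x_0,U_k)=\phi(x_0,U_k)(u-U_k)+O(\varepsilon\|\phi\|).$$

Integrate over $I$. ∎

We record three consequences. First, let $G(z,w)$ be convex in $w$, with $\phi=\partial_wG$ as in Lemma 1. The tangent inequality at $U_k$ gives

$$\int_IG(x_0,U_k)\,dt\le\int_IG(x_0,u)\,dt+C\varepsilon\|\partial_wG\|.\tag{16}$$

Second, take $\phi=\min\{1,j(w-1)^+\}$, use $u\le1$, and let $j\to\infty$. This gives

$$\int_0^T(U_k-1)^+\,dt\le C\varepsilon.\tag{17}$$

Third, integrate (2) over $I=[t_0,t_1]$ and apply Lemma 1 with $\phi=\nu_k(m_0-z)\chi_k(zw)$ for each $k$. This gives

$$x_0(t_1)-x_0(t_0)=\int_I\Big[-\mu_0x_0+(m_0-x_0)\Big(\gamma_0x_0u+\sum_k\nu_kU_k\chi_k(x_0U_k)\Big)\Big]dt+O(\varepsilon).\tag{18}$$

We also need a comparison principle.

**Lemma 2.** *Let $v$ be a control and $\eta\ge0$. Suppose that $x_0(t_1)-x_0(t_0)\le\int_{t_0}^{t_1}F(x_0,v)\,dt+\eta$ for all $t_0\le t_1$. Then the reduced trajectory under $v$ satisfies $\bar x_0\ge x_0-C\eta$.*

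*Proof:* Let $e=x_0-\bar x_0$. If $e(t_1)>0$, let $t_0$ be the last zero of $e$ before $t_1$. On $[t_0,t_1]$ we have $0\le e(t)\le\eta+C\int_{t_0}^te$, because $F$ is Lipschitz. Gronwall's inequality gives the claim. ∎

### B. Proof of Theorem 2(a)

Take $v=\min\{1,\max_kU_k\}$.

*Reward.* By Lemma 1, we may replace $u$ by $U_1$ in (18) at a cost $O(\varepsilon)$. The resulting integrand is nondecreasing and Lipschitz in each $U_k$, and $U_k\le v+(U_k-1)^+$. By (17), Lemma 2 applies with $\eta=C\varepsilon$. Hence $x_0\le\bar x_0+C\varepsilon$, and (14) gives

$$x_k\le\chi_k(\bar x_0v)+C\varepsilon+C(U_k-1)^+.$$

Now (A1) and (17) give $\mathcal R^\varepsilon(u)\le\mathcal R^0(v)+C\varepsilon$.

*Effort, first bound.* We have $v^p\le\sum_kU_k^p$. By (16) with $G=w^p$, it follows that $\mathcal E(v)\le K\mathcal E(u)+C\varepsilon$.

*Effort, second bound.* We claim that, uniformly in $\theta\in(0,1)$,

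$$\theta\,\big|\{t:v(t)>\theta\}\big|\le\int_{\{v>\theta\}}u\,dt+C\varepsilon.\tag{19}$$

Define

$$P_0=0,\qquad P_k(t)=\int_\theta^{U_k(t)}\frac{d\xi}{a_k(x_0(t)\xi)}\quad(k\ge1),\qquad P=\max_{0\le k\le K}P_k.$$

These functions are absolutely continuous and bounded by $C$. For $k\ge1$, we have $P_k>0$ exactly when $U_k>\theta$. Thus $\{P>0\}=\{v>\theta\}$. By (15),

$$\varepsilon\dot P_k=u-U_k+O(\varepsilon),\qquad k\ge1.$$

At almost every $t$, we have $\dot P=\dot P_k$ for every maximizing index $k$, since $P-P_k$ has a minimum there. On $\{P=0\}$ this gives $\dot P=0$. On $\{P>0\}$ a maximizing index has $U_k>\theta$, so $\varepsilon\dot P\le u-\theta+C\varepsilon$. Therefore

$$-C\varepsilon\le\varepsilon\big(P(T)-P(0)\big)\le\int_{\{v>\theta\}}(u-\theta)\,dt+C\varepsilon,$$

which proves (19).

Let $p>1$ and $p'=p/(p-1)$. Multiply (19) by $p\theta^{p-2}$, integrate over $(0,1)$, and apply Young's inequality:

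$$\int v^p\le p'\int uv^{p-1}+C\varepsilon\le\frac{(p')^p}p\int u^p+\frac1{p'}\int v^p+C\varepsilon.$$

Since $1-1/p'=1/p$, this gives $\mathcal E(v)\le(p')^p\mathcal E(u)+C\varepsilon$. ∎

### C. Proof of Theorem 2(b)

**Lemma 3.** *For every random variable $Y\in[0,1]$ with mean $\beta$, there is a random variable $Z\in[\beta,1]$ such that $\mathbb EZ^p\le c_p\mathbb EY^p$ and $\mathbb EG(Z^2)\ge\mathbb EG(Y^2)$ for every continuous concave $G$.*

*Proof:* Every law with mean $\beta$ is a mixture of laws that have mean $\beta$ and are supported on at most two points [12, Ch. 14]. It suffices to treat such laws and mix the results.

If $Y$ is constant, take $Z=Y$ and use $c_p\ge1$. Otherwise $Y\in\{y_-,y_+\}$ with $y_-<\beta<y_+$. Choose $Z\in\{\beta,y_+\}$ with $\mathbb EZ^2=\mathbb EY^2$. After division by $y_+$, the moment bound is the definition (8). On $[y_-^2,y_+^2]$, a concave $G$ lies above its chord and agrees with it at the endpoints. This gives the second inequality. ∎

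Apply (16) to each summand of (18), with $G(z,w)=\nu_k(m_0-z)w\chi_k(zw)$. This function is convex in $w$ by Proposition 1. We obtain

$$x_0(t_1)-x_0(t_0)\le\int_{t_0}^{t_1}F(x_0,u)\,dt+C\varepsilon.\tag{20}$$

Split $[0,T]$ into $\lceil\varepsilon^{-1/2}\rceil$ windows of equal length $\Delta$. On a window $I$, let $Y$ be the value of $u$ at a uniform random time, and let $\beta=\mathbb EY$. Choose $v$ on $I$ to have the law of the variable $Z$ in Lemma 3. Then $\mathcal E(v)\le c_p\mathcal E(u)$.

Let $z$ be the value of $x_0$ at the start of $I$, so that $|x_0-z|\le C\Delta$ on $I$. By Proposition 1, $F(z,w)$ is concave in $w^2$. Lemma 3 gives $\int_IF(z,u)\le\int_IF(z,v)$, and hence

$$\int_IF(x_0,u)\,dt\le\int_IF(x_0,v)\,dt+C\Delta^2.$$

Any interval $[t_0,t_1]$ consists of whole windows and at most two partial windows. The partial windows contribute $O(\Delta)$. Thus (20) and Lemma 2 give $\bar x_0\ge x_0-C\sqrt\varepsilon$. This settles the terminal reward.

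For the running reward, Lemma 1 with $\phi=1$ shows that the mean of $U_k$ over $I$ is at most $\beta+C\varepsilon/\Delta$. By (14) and concavity of $\chi_k$, the mean of $x_k$ is at most $\chi_k(z\beta)+C\sqrt\varepsilon$. Concavity of $\rho$ and (A1) then give

$$\frac1\Delta\int_I\rho(x)\,dt\le\rho\big(z,\chi_1(z\beta),\dots,\chi_K(z\beta)\big)+C\sqrt\varepsilon.$$

Throughout $I$ we have $v\ge\beta$ and $\bar x_0\ge z-C\sqrt\varepsilon$. So the right side is at most $\rho(\bar x(t))+C\sqrt\varepsilon$ for every $t\in I$. Integrating over $I$ and summing over windows proves (11). ∎

If $\rho$ depends on $x_0$ alone, then (20) and Lemma 2 allow the choice $v=u$, and nothing is lost. This explains why the gap does not appear for the cost treated in [1].

## V. Nested Pulse Trains

### A. A Family of Networks

By (9), it suffices to prove (13) with $V_\lambda^{(\varepsilon,\infty)}$ in place of $V_\lambda^{(\varepsilon,n)}$. All our examples have

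$$T=1,\qquad m_0=\tfrac12,\qquad x_0(0)=\tfrac14,\qquad x_k(0)=0\ \ (k\ge1),\qquad\gamma_0=\mu_0.$$

We describe community $k\ge1$ by a *speed* $s_k>0$ and a *sensitivity* $\sigma_k>0$, setting

$$\mu_k=2s_k,\qquad\gamma_k=s_k/m_k,\qquad\nu_k=4s_k\sigma_k.$$

Assumptions (A2) and (A3) hold. With $y_k=x_k/m_k$ and $r=4x_0$, equation (1) becomes

$$\varepsilon\dot y_k=s_k\big[\sigma_kru(1-y_k)-y_k(1+y_k)\big].\tag{21}$$

Let $y^\star(z)\in[0,1)$ solve $z(1-y)=y(1+y)$. In the reduced system, $\bar y_k=y^\star(\sigma_k\bar rv)$ with $\bar r=4\bar x_0$. The function $y^\star$ is strictly increasing and concave, with slope $1$ at the origin. Its defining equation gives

$$y^\star(3/2)=1/2,\qquad z-2z^2\le y^\star(z)\le\min\{z,1\}.$$

**Lemma 4.** *Suppose that on an interval starting at $t_0$ we have $r\ge r_0$, where $0<r_0\le1$, and $u$ has period $\varepsilon L$ and mean $\theta$. Then, on that interval,*

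$$y_k(t)\ge y^\star(\sigma_kr_0\theta)\big(1-e^{-s_k(t-t_0)/\varepsilon}\big)-2s_k\sigma_kL.$$

*For a constant control one may take $L=0$.*

*Proof:* By scalar comparison, $y_k\ge y$, where $y$ solves (21) with $r=r_0$ and $y(t_0)=0$. Put $y^\circ=y^\star(\sigma_kr_0\theta)$. The right side of (21) has derivative at most $-s_k$ in $y_k$. Hence, for some $\Lambda(t)\ge s_k$,

$$\varepsilon\dot y=-\Lambda(t)(y-y^\circ)+\varepsilon\dot W,\qquad W(t):=\frac{s_k\sigma_kr_0(1-y^\circ)}\varepsilon\int_{t_0}^t(u-\theta).$$

Periodicity gives $|W|\le s_k\sigma_kL$. The function $e=y-y^\circ-W$ satisfies $\varepsilon\dot e=-\Lambda(e+W)$ and $e(t_0)=-y^\circ$. By variation of constants, $|e(t)|\le y^\circ\exp(-s_k(t-t_0)/\varepsilon)+\sup|W|$. The claim follows. ∎

### B. Proof of Theorem 3(a)

Choose rational weights $d_k$ and levels $\ell_k$ for which the ratio $H$ in (7) exceeds $\kappa$. Since $\ell_{k+1}<\theta_k$, we have $1=\theta_1>\dots>\theta_K>0$. Put $\theta_{K+1}=0$. Choose $\eta\in(0,1)$ so small that $\omega:=(1+\eta)/(1-\eta)^2$ satisfies $\kappa\omega^p<H$.

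*The instance.* Let $N$ be a large integer such that $Nq_k/q_{k+1}$ is an integer for every $k<K$. Set

$$m_k=\frac{\theta_k^p-\theta_{k+1}^p}2,\qquad\sigma_k=\frac3{2(1-\eta)^2\theta_k},\qquad s_k=N^{-2k-1},\qquad\mu_0=\frac1N.$$

The sizes $m_1,\dots,m_K$ sum to $1/2$. All rates in (2) are $O(1/N)$. So for large $N$ we have $|r-1|\le\eta$ and $|\bar r-1|\le\eta$ on $[0,1]$, for every control and every $\varepsilon$.

Let $y^\sharp=y^\star\big(3/(2(1-\eta))\big)>1/2$. Let $Q$ equal $0$ on $[0,1/2]$, equal $1$ on $[y^\sharp,1]$, and be linear in between. Take

$$\rho(x)=\sum_{k=1}^Km_kQ(y_k),\qquad\psi=0.$$

This reward is a Lipschitz version of the population of those isolated communities in which a majority is infected.

*The reduced system.* If $Q(\bar y_k)>0$, then $\sigma_k\bar rv>3/2$, and so $\theta_k<\omega v$. Telescoping gives

$$\rho(\bar x)\le\sum_{k:\,\theta_k<\omega v}m_k\le\tfrac12(\omega v)^p.$$

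With $\lambda=\kappa\omega^p/2$, the zero control is therefore optimal at weight $\lambda/\kappa$, and $V_\star^{(0,\infty)}(\lambda/\kappa)=0$.

*The pulse train.* Define functions $w_k$ of period $L_k=N^{2k}$ recursively, starting from $w_1\equiv1$. On $[0,L_{k+1})$ set

$$w_{k+1}(\tau)=\begin{cases}w_k(\tau),&\tau<(q_k/q_{k+1})L_{k+1},\\ \ell_{k+1},&\text{otherwise.}\end{cases}$$

The first part contains a whole number of periods of $w_k$. By induction, $w_k$ takes the level $\ell_j$ for a fraction $d_j/q_k$ of its period, for $j\le k$. In particular its mean is $\theta_k$.

Take $u^\varepsilon(t)=w_K(t/\varepsilon)$. Then $\mathcal E(u^\varepsilon)\to\sum_kd_k\ell_k^p$ as $\varepsilon\to0$.

For $k<K$, a fraction $q_k$ of each period of $w_K$ is covered by disjoint blocks on which $w_K$ has period $L_k$ and mean $\theta_k$. Each block has length at least $q_1N^{2k+2}$ in the variable $\tau=t/\varepsilon$. For $k=K$, the whole horizon is such a block once $\varepsilon$ is small.

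On a block starting at time $t_0$, Lemma 4 with $r_0=1-\eta$ gives

$$(y^\sharp-y_k)^+\le e^{-s_k(t-t_0)/\varepsilon}+2\sigma_k/N.$$

The mean of the right side over the block is at most $(1/q_1+2\sigma_k)/N$. Since $Q$ does not depend on $N$, the mean of $Q(y_k)$ over the block is $1-O(1/N)$. Summation by parts now gives

$$\liminf_{\varepsilon\to0}\mathcal R^\varepsilon(u^\varepsilon)\ge\sum_km_kq_k-O(1/N)=\tfrac12\sum_kd_k\theta_k^p-O(1/N).$$

Hence

$$\limsup_{\varepsilon\to0}V_\lambda^{(\varepsilon,\infty)}(u^\varepsilon)\le\tfrac12(\kappa\omega^p-H)\sum_kd_k\ell_k^p+O(1/N).$$

This is negative for large $N$, which proves (13). ∎

## VI. Lower Bounds for Concave Rewards

### A. An Amplifier and an Audience

It suffices to take $K=2$. For larger $K$, split community $1$ into equal parts with the same speed and sensitivity. This leaves the fluid and reduced costs below unchanged.

Community $1$ will be quick and will return infection to the mobile community at a rate proportional to $u^2$. Community $2$ will be slower and will respond to the mean of $u$. For small $\delta>0$, take the network of Section V-A with

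$$\mu_0=\delta^2,\qquad m_1=\tfrac12-\delta^2,\quad\sigma_1=\delta^2,\quad s_1=\frac1{m_1\delta^3},\qquad m_2=\delta^2,\quad s_2=\delta^3,$$

and with $\sigma_2\in\{1,1/\delta\}$. In this section, $O(\cdot)$ is uniform in $\delta$, $\varepsilon$ and the control. The term $o(1)$ refers to $\varepsilon\to0$ with $\delta$ fixed.

The following estimates hold in both the fluid and the reduced system. Since $r\le2$, we have $y_1\le y^\star(2\delta^2)\le2\delta^2$. Also $\nu_1x_1=4y_1/\delta$ and $\nu_2x_2\le4\delta^4$. Thus $\dot x_0=O(\delta)$ and $r=1+O(\delta)$, and (2) becomes

$$\dot x_0=-\delta^2x_0+\big(y_1/\delta+O(\delta^2)\big)u.$$

Let $\hat x_0(t)=\frac14e^{-\delta^2t}$ be the uncontrolled solution. Then $x_0\ge\hat x_0$, and

$$x_0(t)-\hat x_0(t)=\int_0^t\big(y_1/\delta+O(\delta^2)\big)u.\tag{22}$$

In the reduced system $\bar y_1\le\delta^2\bar rv$, so

$$\bar x_0(t)-\hat x_0(t)\le\delta\int_0^t\big(v^2+O(\delta)v\big).\tag{23}$$

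In the fluid system, let $u^\varepsilon$ be a two-valued square wave of period $\varepsilon$ whose two pieces have length at least $\varepsilon\delta^2$. It may be switched off after some time. We have $s_1\delta^2\ge2/\delta$. So Lemma 4, with $L=0$ and $r_0=1-O(\delta)$, shows that on each complete piece the mean of $y_1$ is at least $\delta^2(1-O(\delta))$ times the value of the control. By (22),

$$x_0(t)-\hat x_0(t)\ge\delta\int_0^t\big((u^\varepsilon)^2-O(\delta)u^\varepsilon\big)-o(1),\tag{24}$$

uniformly in $t$. The last term accounts for one incomplete piece.

### B. Proof of Theorem 3(b)

Choose $\alpha,\beta$ in (8) with $\mathbb EZ^p>\kappa\,\mathbb EY^p$. Put

$$A=\frac{1-\beta^p}{1-\beta^2},\qquad D=\beta^p-A\beta^2.$$

Since $z^p$ is concave in $z^2$, we have $z^p\ge Az^2+D$ on $[\beta,1]$, with equality at both ends. In particular, $\mathbb EZ^p=A\,\mathbb EY^2+D$.

Take $\sigma_2=1$, $\lambda=\kappa$, $S=p/(y^\star)'(\beta)$, and

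$$\rho(x)=-S\big(y^\star(\beta)-y_2\big)^+,\qquad\psi(x_0)=\frac A\delta\big(x_0-\hat x_0(1)\big).$$

These satisfy (A1), and $\rho$ is concave.

*The reduced system.* By (23) and $\bar y_2=y^\star(v)+O(\delta)$,

$$V_1^{(0,\infty)}(v)\ge\int_0^1\Big[v^p-Av^2+S\big(y^\star(\beta)-y^\star(v)\big)^+\Big]dt-O(\delta).$$

For $v\ge\beta$, the integrand is at least $D$. For $v<\beta$, concavity of $y^\star$ bounds it below by $v^p-A\beta^2+p(\beta-v)$, which is also at least $D$. Hence $V_\star^{(0,\infty)}(1)\ge D-O(\delta)$.

*The pulse train.* Let $u^\varepsilon$ be the square wave of period $\varepsilon$ that has the law of $Y$. For small $\delta$, (24) gives $\psi(x_0(1))\ge A\,\mathbb EY^2-O(\delta)-o(1)$. Lemma 4 for community $2$, with $L=1$ and $\theta=\beta$, gives $\int_0^1\rho\ge-O(\delta)-o(1)$. Therefore

$$\limsup_{\varepsilon\to0}V_\kappa^{(\varepsilon,\infty)}(u^\varepsilon)\le\kappa\,\mathbb EY^p-A\,\mathbb EY^2+O(\delta)=D-\big(\mathbb EZ^p-\kappa\,\mathbb EY^p\big)+O(\delta).$$

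For small $\delta$, this proves (13). ∎

### C. Proof of Theorem 3(c)

Take $\sigma_2=1/\delta$, $\rho=x_0+x_1+x_2$ and $\psi=0$. The zero control earns $R_0=\int_0^1\hat x_0\,dt$.

*The reduced system.* We have $\bar x_1\le\delta^2v$ and $\bar x_2\le\delta(1+O(\delta))\min\{v,\delta\}$. For $v\in[0,1]$,

$$v^2+\min\{v,\delta\}\le(1+\delta)v.$$

This is clear for $v\le\delta$, and for $v\ge\delta$ it says $(v-\delta)(v-1)\le0$. Together with (23), it gives

$$\mathcal R^0(v)-R_0\le\lambda_0\,\mathcal E(v)\quad\text{for all }v,$$

for some $\lambda_0=\delta(1+O(\delta))$. So the zero control is optimal at weight $\lambda_0$, and $V_\star^{(0,\infty)}(\lambda_0)=-R_0$. Put $\lambda=\kappa\lambda_0$.

*The pulse train.* On $[0,\delta]$, let $u^\varepsilon$ equal $1$ during the first fraction $\delta^2$ of each period of length $\varepsilon$. Let it equal $0$ at all other times. Then $\mathcal E(u^\varepsilon)\to\delta^3$.

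Using (24) on $[\delta,1]$ and $x_0\ge\hat x_0$ on $[0,\delta]$, we get

$$\int_0^1(x_0-\hat x_0)\,dt\ge\delta^4(1-O(\delta))-o(1).$$

Next apply Lemma 4 to community $2$ on $[0,\delta]$, with $L=1$, $\theta=\delta^2$ and $r_0=1-O(\delta)$. Here $y^\star(\sigma_2r_0\theta)=\delta(1-O(\delta))$ and $2s_2\sigma_2L=2\delta^2$. Since $m_2=\delta^2$,

$$\int_0^\delta x_2\,dt\ge\delta^4(1-O(\delta))-o(1).$$

Adding the two gains,

$$\limsup_{\varepsilon\to0}V_\lambda^{(\varepsilon,\infty)}(u^\varepsilon)\le-R_0+\delta^4\big(\kappa-2+O(\delta)\big).$$

This is below $-R_0$ for small $\delta$, which proves (13). ∎

## VII. Conclusion

We measured how far the order reduction of [1] extends to monotone rewards and power-law effort. Under (A1)–(A3), the findings are as follows.

- The reduced value is asymptotically exact if $K=1$, if only the mobile community is rewarded, or if $\rho$ is concave and $p\ge2$.
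- For general monotone rewards, the price is $K$ for linear effort. For $p>1$, its supremum over $K$ is $(p/(p-1))^p$.
- For concave rewards and $K\ge2$, the price is $c_p$. Its value $2$ at $p=1$ is approached already for the total number of infected nodes.

These are worst-case statements. Our examples have widely different community speeds and a nearly constant mobile infection level, and the loss in a given network may be much smaller. We have also not determined $\kappa(K,p)$ for fixed $K\ge2$ and $p>1$. For example, the choice $d=(1/3,2/3)$, $\ell=(1,1/4)$ in (7), together with Theorem 2, gives only $4/3\le\kappa(2,2)\le2$.

## Appendix A. Properties of $\chi_k$, $H_{K,p}$ and $c_p$

**Proposition 1.** *The function $\chi_k$ is smooth and concave on $[0,\infty)$, with $\chi_k(0)=0$ and $\chi_k'>0$. The function $z\chi_k(z)$ is convex in $z$ and concave in $z^2$.*

*Proof:* The function $\chi_k$ is the inverse of

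$$x\mapsto\frac{x(b_k+\gamma_kx)}{\nu_k(m_k-x)}.$$

This map is smooth and convex, has positive derivative, and sends $[0,m_k)$ onto $[0,\infty)$. The first assertion follows. Convexity of $z\chi_k(z)$ is [1, Prop. 2]. Its derivative with respect to $z^2$ is $\frac12\big(\chi_k(z)/z+\chi_k'(z)\big)$. Both terms are nonincreasing, because $\chi_k$ is concave and $\chi_k(0)=0$. ∎

**Proposition 2.** *For $K\ge2$, we have $H_{K,p}>1$ and $H_{K,1}\ge K$. For $p>1$, we have $\liminf_{K\to\infty}H_{K,p}\ge(p/(p-1))^p$. Moreover, $c_1=2$, $1<c_p\le2$ for $p<2$, and $c_p=1$ for $p\ge2$.*

*Proof:* We have $\theta_1=\ell_1$ and $\theta_k>\ell_k$ for $k\ge2$. So $H_{K,p}>1$.

For $p=1$, take $\ell=(1,0,\dots,0)$ and $q_k=\tau^{K-k}$ with $0<\tau<1$. The ratio in (7) is $1+(K-1)(1-\tau)$, which tends to $K$ as $\tau\to0$.

For $p>1$, take $d_k=1/K$ and the classical extremal sequence for Hardy's inequality, $\ell_k=k^{-1/p}$. Then $\theta_k$ does not depend on $K$, and $\theta_k/\ell_k\to p/(p-1)$. Since $\sum_k\ell_k^p$ diverges, the ratio tends to $(p/(p-1))^p$.

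In (8), $P(Z=1)\le P(Y=1)$. So $\mathbb EZ^p\le P(Y=1)+\beta^p\le2\,\mathbb EY^p$, and $c_p\le2$. For $p=1$ and $\alpha=0$, the ratio is $2/(1+\beta)$, so $c_1=2$.

Finally, $Y^2$ and $Z^2$ have the same mean. The variable $Y^2$ is supported on the endpoints of $[\alpha^2,1]$, while $Z^2$ gives positive mass to an interior point. For $p<2$, strict concavity of $s\mapsto s^{p/2}$ makes the ratio larger than $1$. For $p\ge2$, convexity makes it at most $1$, and it tends to $1$ as $\alpha\to1$. ∎

## Appendix B. Proof of Theorem 1

*Proof of (9).* Drive the fluid system with the path $u^\pi$, and put $e_k=X_k-x_k$. Initially $|e_k|\le1/n$.

For $k\ge1$, the drift of $X_k$ is $\varepsilon^{-1}[g_k(X_0,X_k,u)+O(1/n)]$. Its jumps have size $1/n$ and total rate at most $Cn/\varepsilon$. Dynkin's formula and (3) give

$$\varepsilon\frac d{dt}\mathbb Ee_k^2\le-2b_k\mathbb Ee_k^2+2\nu_k\mathbb E|e_ke_0|+\frac Cn\le-b_k\mathbb Ee_k^2+C\Big(\mathbb Ee_0^2+\frac1n\Big).$$

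Let $\Theta(t)=\sup_{t'\le t}\mathbb Ee_0(t')^2$. It follows that $\mathbb Ee_k(t)^2\le C(\Theta(t)+1/n)$, uniformly in $\varepsilon$. For the mobile community, the same computation gives

$$\frac d{dt}\mathbb Ee_0^2\le C\Big(\sum_{k=0}^K\mathbb Ee_k^2+\frac1n\Big)\le C\Big(\Theta(t)+\frac1n\Big).$$

By Gronwall's inequality, $\sup_t\mathbb E|X(t)-x(t)|^2\le C/n$. The two systems use the same effort, so (A1) gives (9).

*Proof of (10).* We may assume that $u$ has finite variation and is right-continuous. Put $\tilde x_k=\chi_k(x_0u)$. Then $\mathrm{TV}(\tilde x_k)\le C(1+\mathrm{TV}(u))$. By (3), $\varepsilon\dot x_k=-\Lambda(t)(x_k-\tilde x_k)$ for some $\Lambda(t)\ge b_k$. Variation of constants gives

$$|x_k(t)-\tilde x_k(t)|\le e^{-b_kt/\varepsilon}+\int_{(0,t]}e^{-b_k(t-t')/\varepsilon}\,|d\tilde x_k(t')|.$$

Hence $\int_0^T|x_k-\tilde x_k|\,dt\le C\varepsilon(1+\mathrm{TV}(u))$.

We also have $\dot x_0=F(x_0,u)+O\big(\sum_k|x_k-\tilde x_k|\big)$. Gronwall's inequality gives the same bound for $\sup_t|x_0-\bar x_0|$, and hence for $\int_0^T|x_k-\bar x_k|\,dt$. Now (A1) gives (10).

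*The limit.* By (9) and (10),

$$V_{\star,B}^{(\varepsilon,n)}(\lambda)\ge V_\star^{(0,\infty)}(\lambda)-C\big(n^{-1/2}+\varepsilon(1+B)\big).$$

Conversely, $V_\lambda^{(0,\infty)}$ is continuous in the $L^1$ norm of the control, by Gronwall's inequality. Its infimum is therefore approached by step controls. Each fixed step control has variation at most $B$ once $B$ is large. By (9) and (10), its cost in the $(\varepsilon,n)$-system tends to its reduced cost. ∎
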